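# The Minimax Regret of Path Planning with Side Observations: Every Graph Has Its Own Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In path planning with side observations (SOPPP), a learner repeatedly selects a path in a directed acyclic graph. She sees the losses of its edges and of the edges they reveal. Known regret bounds are tight for particular graphs and polynomially loose for others. We determine the long-horizon minimax regret of every graph, for every bound $\alpha$ on the independence number of the observation graphs. Up to a factor polylogarithmic in the number of edges, it equals $\Gamma_\alpha\sqrt T$, where $\Gamma_\alpha$ is the maximum of $|F|/\sqrt r$ over unions $F$ of $r$ paths with cycle rank below $\alpha$. A polynomial-time algorithm attains this rate. The lower bound holds for signed losses whenever no edge is unavoidable, and also for losses in $[0,1]$ if all paths have equal length. We evaluate the rate on the Colonel Blotto and Hide-and-Seek graphs.

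## 1 Introduction

In the Colonel Blotto (CB) and Hide-and-Seek (HS) games, a player has exponentially many strategies, but they can be encoded as the paths of a small directed acyclic graph (DAG). The outcome of one move also tells her the outcome of some moves she did not make. Vu, Loiseau, Silva and Tran-Thanh (2020) introduced SOPPP to capture both features.

Suppose the DAG has $E$ edges and $P$ paths of length at most $n$, and the observation graphs have independence number at most $\alpha$. Their algorithm Exp3-OE has regret $\tilde O(n\sqrt{\alpha T\ln P})$. This improves to $\tilde O(\sqrt{n\alpha T\ln P})$ under an assumption called (A0). The earlier FPL-IX (Kocák et al. 2014) gives $\tilde O(n^{3/2}\sqrt{\alpha T})$, and ignoring side observations gives $O(\sqrt{nET})$ (Audibert, Bubeck and Lugosi 2014).

The closest later work is Wen (2025), who finds the rate $\tilde\Theta(n\sqrt T+\sqrt{n\alpha T})$ when every $n$-subset is an action. For constrained action sets, that analysis gives $\tilde O(n\sqrt{\alpha T})$, which cannot be improved for some of them. The same calculation gives $\tilde O(\sqrt{n\alpha T})$ under (A0). These results do not say what regret is achievable on a given DAG.

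Our **first contribution** is to answer that question. The minimax regret is $\Gamma_\alpha\sqrt T$ up to powers of $\log E$, for the parameter $\Gamma_\alpha$ in the abstract. We also find the rate of every DAG under (A0). Corollary 3.6 states both results. Section 4 gives examples with a polynomial improvement over all the bounds above.

Our **second contribution** is a polynomial-time algorithm, FTRL-RR, that attains these rates. It uses minimum-cost flows to put prices on the graph. It then samples a walk that forgets its past at random, more often at expensive vertices. The learning rate on an edge depends on how long ago the walk last forgot.

Several ingredients come from earlier work. We learn over occupancy measures (Zimin and Neu 2013), with coordinate-dependent learning rates (Bubeck et al. 2017) and a Tsallis regularizer of exponent close to one (Zimmert and Lattimore 2019). Wen (2025) showed that the sampling scheme matters under graph feedback, beyond its marginals. Our graph-theoretic step combines sampling in the style of Benczúr and Karger (1996) with the cuts of Räcke (2008). Cancelling cycles to sparsify a path cover appears in Cáceres et al. (2022).

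Throughout, $L:=\log_2(2E)$, so that $\sum_{i\le n}1/i\le L$. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithmic factors.

## 2 Formulation of SOPPP and of Its Complexity

**The model.** Let $G$ be a DAG with $V$ vertices, $E$ edges, source $s$ and destination $d$. Parallel edges are allowed. A *path* goes from $s$ to $d$, and every vertex and edge lies on one. The longest path has $n$ edges.

At stage $t$, the adversary uses the past to choose losses $\ell_t\in[-1,1]^E$ and a directed *observation graph* on the edges of $G$. This graph has all self-loops, and we write $e'\to e$ for its arcs. Without seeing either choice, the learner draws a path $p_t$ and pays the sum of its losses. She then sees the observation graph, and $\ell_t(e)$ whenever $e'\to e$ for some $e'\in p_t$. Her regret is
$$R_T=\max_p\ \mathbb E\sum_{t\le T}\langle p_t-p,\ell_t\rangle .$$
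This is the model of Vu et al., with the loss range enlarged from $[0,1]$.

The learner knows an integer $\alpha\le E$ that bounds the independence numbers $\alpha_t$ of the observation graphs. Let $R_T^*(G,\alpha)$ be the minimax regret. Let $R_T^0(G,\alpha)$ be the minimax regret under the following extra assumption, which forces $\alpha\ge n$.

**Assumption (A0).** No path contains two distinct edges that reveal the same edge.

**Complexity parameters.** The *rank* of a union $F$ of paths is its cycle rank, $|F|-|V(F)|+1$, where $|F|$ counts edges. Maximizing over all $r$ and all unions $F$ of $r$ paths, define
$$\Gamma_\alpha=\max_{\operatorname{rank}(F)<\alpha}\frac{|F|}{\sqrt r},\qquad \Gamma^0_\alpha=\max\frac{\min\{\alpha,|F|\}}{\sqrt r}.$$

The algorithm works with a relaxation of $\Gamma_\alpha$. A *segment* is a nonempty directed subpath of a path. A *packing* $\mathcal B$ is a family of segments, no two of which have a common edge or a common inner vertex. Its total number of edges is $\|\mathcal B\|$. It is *carried* by $r$ paths if each of its segments lies in one of them. Let
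$$\Lambda_\alpha=\max\big\{\|\mathcal B\|/\sqrt r:\ \mathcal B\text{ has at most }\alpha\text{ segments and is carried by }r\text{ paths}\big\}.$$
Allowing only one-edge segments here gives $\Gamma^0_\alpha$.

Both $\Gamma_\alpha$ and $\Lambda_\alpha$ are attained with $r\le\alpha$. For $\Gamma_\alpha$, this is because every further path that adds an edge raises the rank. Hence both lie in $[n,n\sqrt\alpha]$. Also $n\le\Gamma^0_\alpha\le\sqrt{n\alpha}$ when $\alpha\ge n$.

## 3 FTRL-RR: A Near-Optimal Algorithm for Every DAG

FTRL-RR is follow-the-regularized-leader with random resets. It starts by assigning prices $\pi\ge0$ to edges and vertices. The price $\pi(\sigma)$ of a segment is the sum over its edges and inner vertices.

**Lemma 3.1.** *One can compute in polynomial time a number $\bar\Lambda\in[n,2\Lambda_\alpha]$ and prices with $\|\pi\|_1\le\alpha L$ such that every family of edge-disjoint segments on a common path satisfies*
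$$\sum_\sigma\frac{|\sigma|^2}{1+\pi(\sigma)}\le W:=\frac{8L\bar\Lambda^2}{\alpha}.\tag{1}$$
*For $\alpha\ge n$, the same holds for one-edge segments with $\Gamma^0_\alpha$ in place of $\Lambda_\alpha$.*

The proof is in Appendix B. For $v\ne s,d$, put
$$\bar\pi_v=\pi_v+\sum_{e\text{ into }v}\pi_e,\qquad \rho_v=\frac{\bar\pi_v}{1+\bar\pi_v}.$$
Under (A0), use the one-edge version of the lemma and set $\rho_v=1$ instead.

Paths are sampled by a walk that starts at $s$ with *age* 1. A *policy* chooses each next edge at random, given only the current vertex and age. On arrival at $v$, an independent coin *resets* the age to 1 with probability $\rho_v$. Otherwise the age grows by one.

Let $y(e,a)$ be the probability of entering $e$ with age $a$, and let $x_v=\sum_{e\text{ into }v}\sum_a y(e,a)$. The possible vectors $y\ge0$ form a polytope $\mathcal Y$. Its constraints say that unit mass leaves $s$, all with age 1, and that for $v\neq s,d$,
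$$\sum_{e\text{ out of }v}y(e,1)=\rho_vx_v,\qquad \sum_{e\text{ out of }v}y(e,a+1)=(1-\rho_v)\sum_{e\text{ into }v}y(e,a).$$
Each $y\in\mathcal Y$ is realized by choosing edges in proportion to $y(e,a)$. We discard the coordinates that vanish on all of $\mathcal Y$.

Set $\theta=1/(4L)$, $\eta=\sqrt{W/(\alpha T)}$ and $w(e,a)=(1/a+\pi_e)^{-1}$. The regularizer is
$$\Psi(y)=\sum_{e,a}\Big(4+\frac{w(e,a)}\eta\Big)\psi\big(y(e,a)\big),\qquad \psi(z)=\frac1\theta\Big(2z-\frac{z^{1-\theta}}{1-\theta}\Big).$$

> **Algorithm 1 (FTRL-RR).** For $t=1,\dots,T$:
> 1. Let $y_t$ minimize $\Psi(y)+\sum_{t'<t}\sum_{e,a}\hat\ell_{t'}(e)\,y(e,a)$ over $\mathcal Y$.
> 2. Draw $p_t$ with the policy of $y_t$ and receive the feedback.
> 3. For each edge $e$, compute the probability $q_t(e)$ that this walk reveals $e$.
> 4. Set $\hat\ell_t(e)=(1+\ell_t(e))\,\mathbb I\{e\text{ is revealed}\}/q_t(e)-1$.

Since $\psi'(0^+)=-\infty$ and every edge reveals itself, $q_t(e)\ge y_t(e,a)>0$.

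### 3.1 Running Time of FTRL-RR

The number $1-q_t(e)$ is the probability that the walk avoids all edges revealing $e$. One forward pass over the pairs (vertex, age) computes it, so step 3 takes $O(nE^2)$ operations. Step 1 is an explicit, strongly convex program in at most $nE$ variables.

Exact minimization is unnecessary. Playing any $\tilde y_t\in\mathcal Y$ with $\tilde y_t\ge y_t/2$ and $\|\tilde y_t-y_t\|_1\le1/T$ adds 1 to (2) below and multiplies its last term by at most 4. To obtain such a point, take an accurate approximate minimizer and mix in the vector of the uniform policy with weight $1/(4nT)$. That vector has coordinates at least $2^{-\mathrm{poly}(E)}$. Each stage therefore takes time polynomial in $E$ and $\log T$.

### 3.2 Performance of FTRL-RR

The regret is controlled by
$$Q_t=\sum_{e,a}\frac{y_t(e,a)}{w(e,a)\,q_t(e)^{1-\theta}} .$$

**Theorem 3.2.** *FTRL-RR satisfies*
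$$R_T\le33Ln+\frac{17L^2W}{\eta}+8\eta\sum_{t\le T}\mathbb E\,Q_t.\tag{2}$$

**Theorem 3.3.** *For every directed observation graph, $Q_t\le L^2(64\alpha_t+9\alpha)$. The (A0) version of the algorithm obeys the same bound when (A0) holds.*

In the general analysis of Exp3-OE, the corresponding term has an extra factor $n$, because a path may reveal one edge $n$ times. Here a reset at a frequently visited vertex makes a repeated observation unlikely. Between two resets, the rates $1/a$ sum to at most $L$.

The next theorem shows that the relaxation loses little. The difficulty is that the paths carrying a packing may cross its segments many times, so their union can have rank far above $\alpha$.

**Theorem 3.4.** *For every DAG, $\Gamma_\alpha/3\le\Lambda_\alpha\le O(L^3)\,\Gamma_\alpha$.*

An edge that lies on all paths contributes nothing to the regret. We exclude such edges in the lower bound.

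**Theorem 3.5.** *Suppose no edge lies on all paths and $T\ge n^2\alpha$. Then $R_T^*(G,\alpha)=\Omega(\Gamma_\alpha\sqrt T/L^2)$. If $\alpha\ge n$, then $R_T^0(G,\alpha)=\Omega(\Gamma^0_\alpha\sqrt T/L^2)$. Both bounds hold with a fixed, known, symmetric observation graph.*

These four theorems are proved in Appendices C to F. Together they give our main result.

**Corollary 3.6.** *The upper bounds below are achieved by FTRL-RR for every DAG and horizon. The lower bounds hold under the conditions of Theorem 3.5. If all paths have equal length, they also hold for losses in $[0,1]$.*

| Observation graphs | Lower bound | Upper bound |
|---|---|---|
| General | $\Omega(L^{-2}\,\Gamma_\alpha\sqrt T)$ | $O(L^{11/2}\,\Gamma_\alpha\sqrt T)$ |
| Satisfying (A0) | $\Omega(L^{-2}\,\Gamma^0_\alpha\sqrt T)$ | $O(L^{5/2}\,\Gamma^0_\alpha\sqrt T)$ |

*Proof.* Theorems 3.2 and 3.3 give $R_T=O(Ln+L^2\sqrt{W\alpha T})=O(L^{5/2}\bar\Lambda\sqrt T)$. Now apply Lemma 3.1 and Theorems 3.4 and 3.5. When all paths have equal length, the map $\ell\mapsto(1+\ell)/2$ exactly halves the regret. ∎

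## 4 The Colonel Blotto and Hide-and-Seek Graphs

A union $F$ of $r$ paths with rank below $\alpha$ has $|F|\le nr$ and $|F|\le V+\alpha$. Therefore
$$\Gamma_\alpha\le\min\big\{n\sqrt\alpha,\ \sqrt{n(V+\alpha)}\big\}.\tag{3}$$

Let $n\ge3$. The CB graph with $k$ troops and $n$ battlefields has $n-1$ inner layers indexed by $0,\dots,k$. Consecutive layers have an edge from $j$ to $j'$ when $j\le j'$. The HS graph has $n$ inner layers indexed by $1,\dots,k$, with an edge when $|j-j'|\le\kappa$. In both, $s$ and $d$ are joined to the whole first and last inner layer. All paths have length $n$ in the CB graph and $n+1$ in the HS graph.

**Corollary 4.1.** *On either graph, with losses in $[0,1]$, $\alpha\le n(k+1)$ and $T\ge(n+1)^2\alpha$, the minimax regret is $\tilde\Theta\big(n\sqrt{\min\{\alpha,k\}\,T}\big)$.*

*Proof.* Since $V=O(nk)$, (3) gives the upper bound. For the lower bound, take $\min\{\alpha,k\}$ paths that each keep a constant index. They are internally disjoint, so their union has rank below $\alpha$. ∎

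So the rate does not change as $\alpha$ grows from $k$ to $nk$. On the CB graph with $k=n$ and $\alpha=n^2$, it is $n^{3/2}\sqrt T$. The general bound of Wen and the semi-bandit bound are both $n^2\sqrt T$, and that of Exp3-OE is $n^{5/2}\sqrt T$.

In the two games, edges that represent the same allocation or the same location reveal one another. (For HS we assume that losses stay fixed within a stage.) The upper bound is then $\tilde O(n\sqrt{kT})$, compared with $\tilde O(\sqrt{n^3kT})$ in Vu et al. We do not claim optimality for the games themselves, since their rules restrict the losses.

Even (3) can be polynomially loose. Take the HS graph with $m^2$ layers, $k=m^2$ and $\kappa=k-1$. Put it in series with two parallel paths of length $m^3$, and let $\alpha=m^4$. Bounding the two parts separately shows that $\Gamma_\alpha$ and $\Gamma_\alpha^0$ are $\Theta(m^3)$. In contrast, $n\sqrt\alpha$ has order $m^5$ and $\sqrt{nE}$ has order $m^{9/2}$. Both (3) and $\sqrt{n\alpha}$ have order $m^{7/2}$.

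## 5 Conclusion

Up to powers of $\log E$, the minimax regret of SOPPP on a DAG is set by its unions of paths of rank below $\alpha$, and a polynomial-time algorithm attains it. We have not optimized the logarithms or the running time. We leave open short horizons, oblivious adversaries, and the lower bound for nonnegative losses when path lengths differ.

## References

- Audibert, J.-Y.; Bubeck, S.; Lugosi, G. 2014. Regret in online combinatorial optimization. *Math. Oper. Res.* 39.
- Benczúr, A.; Karger, D. 1996. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. *STOC*.
- Bubeck, S.; Devanur, N.; Huang, Z.; Niazadeh, R. 2017. Online auctions and multi-scale online learning. *EC*.
- Cáceres, M.; Cairo, M.; Mumey, B.; Rizzi, R.; Tomescu, A. 2022. Sparsifying, shrinking and splicing for minimum path cover in parameterized linear time. *SODA*.
- Kocák, T.; Neu, G.; Valko, M.; Munos, R. 2014. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
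- Lattimore, T.; Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Motzkin, T.; Straus, E. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
- Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- Sherman, J. 2013. Nearly maximum flows in nearly linear time. *FOCS*.
- Vu, D. Q.; Loiseau, P.; Silva, A.; Tran-Thanh, L. 2020. Path planning problems with side observations—when colonels play hide-and-seek. *AAAI*.
- Wen, Y. 2025. Adversarial combinatorial semi-bandits with graph feedback. *ICML*.
- Zimin, A.; Neu, G. 2013. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.
- Zimmert, J.; Lattimore, T. 2019. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

# Appendix

## A Lemmas on Graphs and Flows

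A *flow* is a nonnegative combination of paths, and its *value* is the sum of the coefficients. Cycles and forests ignore directions. The *chains* of a union $F$ of paths are its maximal segments whose inner vertices have degree two in $F$. They partition $F$.

**Lemma A.1.** *$F$ has at most $3\operatorname{rank}(F)+1$ chains.*

*Proof.* Replace each chain by an edge, leaving $E'$ edges and $V'$ vertices. All vertices except $s,d$ have degree at least three, so $2E'\ge3V'-4$. Substitute $V'=E'-\operatorname{rank}(F)+1$. ∎

**Lemma A.2.** *Suppose a flow in $F$ has value at most $r$ and is at least 1 on a nonempty edge set $B$. Then $B$ lies in a union $F'\subseteq F$ of at most $r$ paths such that $F'\setminus B$ is a forest.*

*Proof.* Among flows in $F$ that are at least 1 on $B$, take an extreme point of minimum value. It is integral, so it is a sum of at most $r$ paths. A cycle in its support that avoids $B$ would allow a perturbation in both directions. ∎

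We also use two known results.

**Lemma A.3** (Motzkin and Straus 1965). *If a simple undirected graph has adjacency matrix $A$ and independence number $\alpha$, then $m^\top(I+A)m\ge\|m\|_1^2/\alpha$ for all $m\ge0$.*

**Lemma A.4** (Räcke 2008). *There is a constant $C_0\geq 1$ with the following property. Take a connected undirected graph on $N\ge2$ vertices with capacities $c$, and write $c(S)$ for the capacity of the cut $S$. There is a family $\mathcal S$ of at most $N^{C_0}$ cuts such that any zero-sum vertex vector $z$ with $|z(S)|\le\varepsilon c(S)$ for all $S\in\mathcal S$ is the net outflow of a signed flow $g$ with $|g|\le C_0\varepsilon(\log_2N)\,c$.*

The family consists of the cuts of Räcke's decomposition trees. Sherman (2013) calls such an object a congestion approximator.

## B Proof of Lemma 3.1

Let $J=\lceil\log_4\alpha\rceil$, so $J+1\le L$. For a trial value $\bar\Lambda$ and $0\le j\le J$, put $\lambda_j=2^j\bar\Lambda/\alpha$. Let $v_j$ be the maximum of $\sum_\sigma(|\sigma|-\lambda_j)$ over packings of any size carried by $4^j$ paths.

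This is a maximum-profit flow problem. Keep $G$ with infinite capacities and zero profits. Add a unit-capacity node $[v]$ for each vertex $v\ne s,d$, and a unit-capacity node $[e]$ of profit 1 for each edge. For $e=(u,v)$, add an arc $u\to[e]$ of profit $-\lambda_j$, and zero-profit arcs $[u]\to[e]$, $[e]\to[v]$ and $[e]\to v$. Routes in this network are paths of $G$ with marked edge-disjoint segments. Integral flows of value $4^j$ correspond to the packings above.

Suppose $\bar\Lambda\ge\Lambda_\alpha$. A packing of $k$ segments carried by $4^j$ paths then has at most
$$\lceil k/\alpha\rceil2^j\bar\Lambda\le2^j\bar\Lambda+k\lambda_j$$
edges, so $v_j\le2^j\bar\Lambda$. We take for $\bar\Lambda$ the first of $n,2n,4n,\dots$ with $v_j\le2^j\bar\Lambda$ for all $j$. Then $\bar\Lambda\le2\Lambda_\alpha$.

Linear programming duality gives prices $\pi^j\ge0$ on the unit-capacity nodes and a number $D_j$ such that $4^jD_j+\|\pi^j\|_1=v_j$ and
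$$\sum_\sigma\big(|\sigma|-\lambda_j-\pi^j(\sigma)\big)\le D_j$$
for all edge-disjoint segments on a path. The empty family shows that $D_j\ge0$. Hence $D_j\le2^{-j}\bar\Lambda$ and $\|\pi^j\|_1\le\alpha\lambda_j$. Put $\pi=\sum_j\pi^j/\lambda_j$, so that $\|\pi\|_1\le\alpha L$.

Fix a family as in (1), and let $\mu_\sigma=|\sigma|/(1+\pi(\sigma))$. A segment with $\mu_\sigma>2\lambda_j$ contributes at least $|\sigma|/2$ to the last display. Applying the display to these segments alone bounds their total length by $2^{1-j}\bar\Lambda$. For $j=J$ there are none, since each would have length above $2\lambda_J\ge2^{1-J}\bar\Lambda$. Therefore
$$\sum_\sigma|\sigma|\mu_\sigma\le2\lambda_0n+\sum_{j<J}4\lambda_j\,2^{1-j}\bar\Lambda\le(2+8J)\frac{\bar\Lambda^2}\alpha\le W.$$
For the one-edge version, delete the nodes $[v]$. ∎

## C Proof of Theorem 3.2

**The comparator.** Fix a path $p$, and let $u\in\mathcal Y$ come from the policy that follows $p$. We claim that
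$$\sum_{e,a}u(e,a)w(e,a)\le2LW.\tag{4}$$
We have $w(e,a)\le1/(1+\pi_e)+(a-1)$. By (1), the first terms sum to at most $W$ along $p$. In the (A0) version all ages equal 1, so this proves (4).

In general, the age on an edge exceeds $k$ only if no reset occurred at the heads of the $k$ preceding edges. If those edges form the segment $\sigma$, this has probability
$$\prod_v(1+\bar\pi_v)^{-1}\le\frac1{1+\pi(\sigma)}.$$
The $k$-edge segments of $p$ split into $k$ edge-disjoint families. By (1), these probabilities sum to at most $k\cdot W/k^2$. Summing over $k\le n$ bounds the expected total of $a-1$ by $LW$, which proves (4).

The function $\psi$ is minimized at $\delta=(2E)^{-4}$, and $-4\delta\le\psi(z)\le8Lz$. Using $w\le n$ and $W\ge1/E$,
$$\Psi(u)-\Psi(y_1)\le8L\Big(4n+\frac{2LW}\eta\Big)+4\delta nE\Big(4+\frac n\eta\Big)\le33Ln+\frac{17L^2W}\eta .$$

**Stability.** Write $D$ for Bregman divergence. The standard FTRL inequality (Lattimore and Szepesvári 2020, Chapter 28) is
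$$\sum_t\langle\hat\ell_t,y_t-u\rangle\le\Psi(u)-\Psi(y_1)+\sum_t\big[\langle\hat\ell_t,y_t-y_{t+1}\rangle-D_\Psi(y_{t+1},y_t)\big].$$
Each coordinate of the bracket has the form $h(z)=g(y-z)-\beta D_\psi(z,y)$, with $g\ge-1$, $\beta\ge4$ and $y\le1$.

On $(0,2y]$ we have $\psi''(z)=z^{-1-\theta}\ge y^{-1-\theta}/4$. Hence $h'(2y)\le1-\beta/4\le0$, and the concave function $h$ is maximized in $[0,2y]$. On that interval,
$$h(z)\le g(y-z)-\frac{\beta(z-y)^2}{8y^{1+\theta}}\le\frac{2g^2y^{1+\theta}}\beta .$$

Given the past and the adversary's current choice, $\hat\ell_t(e)$ is unbiased and has second moment at most $4/q_t(e)$. Since $\beta\ge w/\eta$ and $y_t(e,a)\le q_t(e)$, the bracket has conditional expectation at most $8\eta Q_t$. Taking expectations gives (2). ∎

## D Proof of Theorem 3.3

We drop the index $t$, except in $\alpha_t$. Fix $\tau\in\{1,\frac12,\frac14,\dots\}$ and let $S=\{e:\tau/2<q(e)\le\tau\}$. Call a vertex $v\neq s,d$ *heavy* if $x_v\ge2\tau$, and *light* otherwise. All resets cut the walk into *blocks*. The resets at heavy vertices alone cut it into *runs*.

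**Few runs reveal a given edge.** Fix $e\in S$, and let $N$ count the runs that reveal $e$. Condition on a reset at a heavy vertex $v$. The walk is then at $v$ with age 1, so its future is independent of its past. The reset coin is also independent of the past. The conditional probability that $e$ was already revealed is therefore at most $q(e)/x_v\le1/2$.

Every revealing run except the first starts at such a reset, with $e$ already revealed. Summing over heavy vertices gives $\mathbb EN\le q(e)+\frac12\mathbb EN$. Thus $\mathbb EN\le2\tau$.

**Few runs meet $S$.** For $e\in S$, let $m_e$ be the probability that the walk uses $e$ as the first edge of $S$ in a run. By the previous step, $\sum_{e'\in S,\,e'\to e}m_{e'}\le2\tau$. Lemma A.3 gives
$$\frac{\|m\|_1^2}{\alpha_t}\le2\sum_{e\in S}m_e\sum_{e'\in S,\,e'\to e}m_{e'}\le4\tau\|m\|_1 .$$
So on average at most $4\alpha_t\tau$ runs meet $S$.

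The number of blocks meeting $S$ is at most the number of such runs plus the number of resets at light vertices. Within a block, $\sum1/a\le L$. Hence
$$\sum_{e\in S}\sum_a\frac{y(e,a)}a\le L\Big(4\alpha_t\tau+\sum_{v:\,x_v<2\tau}\rho_vx_v\Big).\tag{5}$$

**Summing over scales.** On $S$ we have $q(e)^{\theta-1}\le2\tau^{\theta-1}$. We also have
$$\sum_\tau\tau^\theta\le\frac2\theta=8L,\qquad\sum_{\tau>x_v/2}\frac{x_v}\tau\le4,\qquad\sum_v\rho_v\le\|\pi\|_1\le\alpha L.$$
So the part $1/a$ of $1/w(e,a)$ contributes at most $64L^2\alpha_t+8L^2\alpha$ to $Q_t$. The part $\pi_e$ contributes at most $\|\pi\|_1\le\alpha L$, because $\sum_ay(e,a)\le q(e)$.

In the (A0) version, take $m_e=y(e,1)$ instead. Assumption (A0) gives $\sum_{e'\to e}m_{e'}=q(e)\le\tau$ for $e\in S$. Lemma A.3 then yields (5) without its last sum, and the rest is unchanged. ∎

## E Proof of Theorem 3.4

By Lemma A.1, a union $F$ of rank below $\alpha$ has fewer than $3\alpha$ chains. Its $\alpha$ longest chains (or all, if fewer) form a packing with at least $|F|/3$ edges. This proves the first inequality. The second rests on the following lemma.

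**Lemma E.1.** *Let a nonempty packing $\mathcal B$ be carried by $r$ paths. Suppose no path contains more than $h$ of its segments, where $rh\le4E$. Then its edges lie in a union of at most $6r$ paths of rank at most $C_1L^6rh$, for a universal constant $C_1\ge1$.*

*Proof.* We link the segments with artificial shortcuts. We then halve the flow on shortcuts repeatedly, while touching few inner vertices.

**Setup.** The *level* of a vertex $v$ is the largest number of segments of $\mathcal B$ contained in a directed route from $s$ to $v$. Levels lie in $[0,h]$ and never decrease along an edge. They increase strictly from the start of a segment to its end.

Let $B$ consist of the edges of $\mathcal B$ and the level-increasing edges of the $r$ carriers. The *anchors* are $s$, $d$ and the endpoints of edges in $B$. For distinct anchors $u,v$ of equal level with $v$ reachable from $u$, add a new arc $(u,v)$, called a *shortcut*. The graph stays acyclic.

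Inner vertices of segments are *closed* until we open them. At the outset we open those that are ends of a segment or of a level-increasing carrier edge. There are at most $4rh$ of these. An edge of $G$ is *legal* if it belongs to a segment or has no closed endpoint.

A flow $f$ is *admissible* if it uses only legal edges and shortcuts, and is at least 1 on $B$. Let $\nu(f)$ be its total flow on shortcuts.

In each carrier, keep the segments it contains and its level-increasing edges. Replace each maximal remaining stretch by a shortcut. The sum is an admissible flow of value $r$ with $\nu\le r(2h+1)\le3rh$.

**Claim.** *Given an admissible $f$, we can open $O(L^6\nu(f))$ vertices and obtain an admissible $f'$ with $\nu(f')\le\nu(f)/2$, whose value is $1+1/(6L)$ times that of $f$.*

*Step 1: spreading the shortcuts.* For each shortcut $(u,v)$ used by $f$, choose a route from $u$ to $v$ in $G$. We require it to meet the inner vertices of each segment, if at all, in one contiguous piece of that segment, called a *visit*. To arrange this, scan any route. On first meeting an inner vertex of a segment, follow that segment to its last inner vertex on the route, and continue from there.

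List $u$, the first vertex of every visit, and $v$, in order and without repetition. These are anchors of one level. Apart from $u$ and $v$, they are inner vertices of distinct segments.

Split the list into consecutive groups of sizes
$$1,2,\dots,2^{j-1},\ N',\ 2^{j-1},\dots,2,1,$$
with $j$ maximal subject to $N'\ge2^{j-1}$. A list of two entries is split into two singletons. Neighboring sizes differ by a factor of at most 6.

A pair $b=(I,I')$ of neighboring groups is a *link*. Each shortcut has at most $2L$ links. Let $f_b$ be the flow on the shortcut from which $b$ comes, and let $k_b=\min\{|I|,|I'|\}$.

Define $\tilde f$ to agree with $f$ on the edges of $G$. In place of the old shortcut flow, each link puts $f_b/(|I||I'|)$ on every shortcut in $I\times I'$. Then $\tilde f$ is a flow of the same value, and $\nu(\tilde f)\le2L\nu(f)$.

*Step 2: two cut bounds.* Treat $c=f+\tilde f$ as undirected capacities on its connected support. For a vertex set $S$, let
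$$\Delta_b(S)=\frac{|I\cap S|}{|I|}-\frac{|I'\cap S|}{|I'|}.$$
Then
$$\sum_bf_b|\Delta_b(S)|\le c(S),\qquad k_b|\Delta_b(S)|\le2c(S).\tag{6}$$
The first bound holds because $f_b\Delta_b(S)$ is the net flow that link $b$ sends out of $S$.

For the second, we may replace $S$ by its complement and assume $s\notin S$. It suffices to show that $|I\cap S|\le2c(S)$ for every group $I$. For a singleton, this holds because at least one unit of $f$ reaches each anchor.

Any other group consists of inner vertices of distinct segments, all at one level. Decompose $f$ into paths so that each segment is traversed entirely by paths of total weight at least 1. To do so, temporarily replace one unit along each segment by a single arc. No path contains three of the segments meeting $I$, because the middle one would raise the level. So paths of total weight at least $|I\cap S|/2$ enter $S$. This proves (6).

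*Step 3: sampling links.* Let $K=C_2L^5$ for a large constant $C_2$. Select each link independently with probability $\omega_b=\min\{1,Kf_b/k_b\}$, and let $\xi_b$ indicate selection.

For a selected link, open its listed vertices and the last vertices of the visits they start. This opens at most $2(|I|+|I'|)\le14k_b$ vertices. It makes the route legal from the first vertex of $I$ to the last vertex of $I'$. By Markov's inequality, with probability at least $1/2$ we open at most $56KL\,\nu(f)$ vertices in total.

Define $\hat f$ by starting from the part of $f$ on edges of $G$. For each selected link and each pair in $I\times I'$, add $f_b/(\omega_b|I||I'|)$ along the route between the pair. The net outflow of $\hat f-\tilde f$ from $S$ is
$$z(S)=\sum_b\Big(\frac{\xi_b}{\omega_b}-1\Big)f_b\Delta_b(S).$$
The terms are independent and centered, and they vanish when $\omega_b=1$. By (6), each is at most $2c(S)/K$ in absolute value, and their variances sum to at most $2c(S)^2/K$. For $\varepsilon\le1$, Bernstein's inequality gives
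$$\Pr\big(|z(S)|>\varepsilon c(S)\big)\le2e^{-\varepsilon^2K/6}.$$

Take $\varepsilon=1/(12C_0L^2)$. Lemma A.4 provides at most $2^{C_0L}$ cuts, which do not depend on the sample. For large $C_2$, all of them satisfy $|z(S)|\le\varepsilon c(S)$ with probability above $1/2$. Fix a sample for which this event and the bound on opened vertices both hold.

By Lemma A.4, some signed flow $g$ with $|g|\le c/(12L)$ has net outflow $-z$. Put
$$f'=\hat f+g+\frac c{12L}.$$
This satisfies flow conservation and has the claimed value. It is admissible because $f'\ge\hat f$ and it uses only legal edges and shortcuts. Finally,
$$\nu(f')\le\frac{2(1+2L)}{12L}\,\nu(f)\le\frac{\nu(f)}2 .$$
The claim is proved.

**Iteration.** After at most $L+5$ applications, $\nu\le1/2$ and the value is at most $3r$. Since $\nu$ decreases geometrically, $O(L^6rh)$ vertices have been opened. Decompose the flow, discard the paths that use a shortcut, and double the rest. The result uses only legal edges, has value at most $6r$, and is at least 1 on $\mathcal B$.

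Lemma A.2 now gives at most $6r$ legal paths that cover $\mathcal B$ and whose other edges form a forest. Cut the segments at their opened vertices, which gives $O(L^6rh)$ pieces. A closed vertex meets only two legal edges. So every cycle in the union contains an entire piece, and deleting one edge per piece leaves a forest. The rank is therefore $O(L^6rh)$. ∎

**End of the proof of Theorem 3.4.** Take a packing that attains $\Lambda_\alpha$, with $r\le\alpha$ carriers and $A=\Lambda_\alpha\sqrt r$ edges. Let $h=4\alpha/r$.

While some path contains more than $h$ remaining segments, delete those segments. This happens fewer than $r/4$ times. By the definition of $\Lambda_\alpha$, at most $\Lambda_\alpha\sqrt{r/4}=A/2$ edges are deleted.

Let $r'=\lfloor r/(5C_1L^6)\rfloor$. If $r'=0$, then $\Lambda_\alpha\le n\sqrt r=O(L^3)\Gamma_\alpha$. Otherwise, assign each remaining segment to one carrier, and keep the $r'$ carriers with the most assigned edges. Their segments have at least $Ar'/(2r)$ edges. Lemma E.1 covers them with at most $6r'$ paths whose union has rank at most $C_1L^6r'h<\alpha$. Hence
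$$\Gamma_\alpha\ge\frac{Ar'}{2r\sqrt{6r'}}=\Omega(\Lambda_\alpha/L^3).\qquad∎$$

## F Proof of Theorem 3.5

**Lemma F.1.** *Let $F$ be a union of paths and $M\subseteq F$. Let $\gamma$ be the maximum of $|M\cap F'|/\sqrt r$ over all $r$ and all unions $F'\subseteq F$ of $r$ paths. Suppose $2n<\gamma\le\sqrt T$. Then there are at most $\operatorname{rank}(F)$ disjoint subsets of $M$ with the following property. If a fixed observation graph reveals the edges of each subset only from within that subset, then every learner has regret $\Omega(\gamma\sqrt T/L^2)$ against some adversary.*

*Proof.* Let $F_0$, a union of $r$ paths, attain $\gamma$. Put $A=|M\cap F_0|=\gamma\sqrt r$. By optimality, each path contributes a new edge of $M$. Hence $r\le A$, and so $r\le\gamma^2\le T$.

**Step 1: many independent long chains.** Suppose $F_i$ is a union of at most $r$ paths, with rank $k_i\ge1$. Call a chain of $F_i$ *long* if it has at least $A/(8k_iL)$ edges of $M$. By Lemma A.1, the other chains contain at most $A/(2L)$ edges of $M$ in total.

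Apply Lemma A.2 to the long chains to get $F_{i+1}\subseteq F_i$. Stop if $k_{i+1}>k_i/2$, and repeat otherwise. During the first $L$ steps, at least $A/2>n$ edges of $M$ remain, so the rank stays positive. It cannot be halved more than $\log_2E$ times, so the process stops within $L$ steps.

Let $F'=F_{i+1}$ be the final union, and let $k>k_i/2$ be its rank. View $F'$ as a multigraph whose edges are chains of $F_i$. The chains that are not long form a forest. Extend it to a spanning tree. The $k$ chains outside the tree are all long.

**Step 2: a family of comparators.** Take any subset of these $k$ chains and add their fundamental cycles modulo 2. All degrees in the result are even, so it supports a circulation $g$ with values in $\{0,\pm1\}$. Among the $k$ chains, $g$ is nonzero exactly on the chosen subset.

Let $\mathcal H$ be the family of traces of $\{g=1\}$ on the $k$ chains, over all $\{0,\pm1\}$-valued circulations $g$ in $F'$. Using $g$ and $-g$, every subset of the chains is a union of two members of $\mathcal H$. Therefore
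$$|\mathcal H|\ge2^{k/2}>2^{0.47k}\ge\sum_{j\le k/10}\binom kj.$$
By the Sauer–Shelah lemma, $\mathcal H$ shatters a set $Z$ of more than $k/10$ chains. With $A_\sigma=|\sigma\cap M|$,
$$A_Z:=\sum_{\sigma\in Z}A_\sigma\ge\frac A{160L}.$$
The subsets in the lemma are the sets $\sigma\cap M$ for $\sigma\in Z$.

For $\xi\in\{\pm1\}^Z$, choose circulations $g$ and $g'$ that, within $Z$, equal 1 exactly on $\{\xi=1\}$ and on $\{\xi=-1\}$ respectively. Then $g^\xi=(g-g')/2$ satisfies $|g^\xi|\le1$ and $\xi_\sigma g^\xi(\sigma)\ge1/2$ on $Z$.

Let $x$ be the average of the paths forming $F'$, so that $x\ge1/r$ on $F'$. Then $Y^\xi=x+g^\xi/r$ is a flow of value 1. The regret is at least the regret against $Y^\xi$.

**Step 3: the adversary.** Set $j=(A_Z/(2\gamma))^2\le r$ and $\epsilon=\frac12\sqrt{j/T}\le\frac12$. Draw $\xi$ uniformly and put $m_1(\sigma)=0$.

At stage $t$, independently for each $\sigma\in Z$, draw a sign $\zeta_t(\sigma)$ with mean $-\epsilon(\xi_\sigma-m_t(\sigma))$. All edges of $\sigma\cap M$ receive this loss. Other edges of $F'$ have loss 0, and edges outside $F'$ have loss 1. If $p_t$ meets $\sigma\cap M$, set
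$$m_{t+1}(\sigma)=m_t(\sigma)-\epsilon\,\zeta_t(\sigma)\big(1-m_t(\sigma)^2\big).$$
Otherwise leave it unchanged.

By Bayes' rule, given the learner's history, the $\xi_\sigma$ are independent with means $m_t(\sigma)$. From her viewpoint, every $\zeta_t(\sigma)$ has mean zero. Her expected total loss is therefore $N_{\rm out}$, the expected number of uses of edges outside $F'$.

Moreover, $m_t(\sigma)$ is a martingale with steps of size at most $\epsilon$. Hence $\mathbb E\,m_t(\sigma)^2\le\epsilon^2N_\sigma$, where $N_\sigma$ is the expected number of stages at which she meets $\sigma\cap M$.

The flow $x$ has expected loss zero. Also,
$$g^\xi(\sigma)\big(\xi_\sigma-m_t(\sigma)\big)\ge\tfrac12\big(1-\xi_\sigma m_t(\sigma)\big),\qquad \mathbb E[\xi_\sigma m_t(\sigma)]=\mathbb E\,m_t(\sigma)^2.$$
So the regret, averaged over $\xi$, is at least
$$N_{\rm out}+\frac\epsilon{2r}\sum_{t\le T}\sum_{\sigma\in Z}A_\sigma\big(1-\mathbb E\,m_t(\sigma)^2\big).\tag{7}$$

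**Step 4: the limit on exploration.** If $N_{\rm out}\ge T$, then (7) is at least $T\ge\gamma\sqrt T$. Assume $N_{\rm out}<T$.

A path with $o$ edges outside $F'$ has at most $o+1$ maximal pieces inside $F'$. Extend each piece to a path of $F'$, sum over stages and take expectations. This gives a flow in $F'$ of value at most $2T$ that is at least $N_\sigma$ on each $\sigma\in Z$.

Scale this flow by $j/(2T)$. By Lemma A.2, the chains with $N_\sigma\ge2T/j$ are covered by at most $j$ paths. They therefore contain at most $\gamma\sqrt j=A_Z/2$ edges of $M$. All other chains of $Z$ have $\mathbb E\,m_t(\sigma)^2\le1/2$. Thus (7) is at least
$$\frac{\epsilon TA_Z}{8r}=\frac{A_Z^2\sqrt T}{32\gamma r}\ge\frac{\gamma\sqrt T}{32(160L)^2}.\qquad∎$$

**End of the proof of Theorem 3.5.** We first show that the regret is $\Omega(n\sqrt T)$ under any feedback. By Menger's theorem, $G$ has two edge-disjoint paths. One of them, $p'$, misses at least half the edges of a longest path $p$. At each stage, give all edges of $p\setminus p'$ one common uniform sign, and all other edges loss 0. The learner's expected loss is 0, while the better of $p$ and $p'$ has expected loss $-\Omega(n\sqrt T)$. So some fixed sign sequence forces regret $\Omega(n\sqrt T)$.

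*General observation graphs.* If $\Gamma_\alpha\le2n$, the previous bound suffices. Otherwise, apply Lemma F.1 with $M=F$, where $F$ attains $\Gamma_\alpha$. Unions of paths inside $F$ have no larger rank, so $\gamma=\Gamma_\alpha\le n\sqrt\alpha\le\sqrt T$. Make each subset from the lemma a clique, and put all remaining edges in one more clique. The independence number is at most $\operatorname{rank}(F)+1\le\alpha$.

*Under (A0).* Group the edges by the length of the longest route from $s$ to their tail. This gives $n$ classes, and a path meets each at most once. If $\Gamma^0_\alpha\le4n$, use the classes as cliques together with the bound $\Omega(n\sqrt T)$.

Otherwise $\alpha>4n$. Take a union $F^*$ attaining $\Gamma^0_\alpha$, and choose $M\subseteq F^*$ of size $\min\{\alpha-n,|F^*|\}$. With $F=G$, we have $2n<\Gamma^0_\alpha/2\le\gamma\le\Gamma^0_\alpha\le\sqrt T$. In the observation graph, isolate the edges of $M$ and make the rest of each class a clique. This graph satisfies (A0) and has independence number at most $\alpha$. Lemma F.1 completes the proof. ∎
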